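# False certificates in the active learning of stationary action profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who can only query the reactions of competing agents may seek a stationary action profile by fitting affine surrogates and querying the feasible point of smallest surrogate residual. Fabiani and Bemporad state that, if the parameters converge and the limiting query problem has a unique solution, this solution is stationary. We show that this certificate can be false, and we determine how weak the coupling must be to restore it.

Let $L$ be the Lipschitz constant of the reactions, $D$ the diameter of the feasible polytope, and $\sigma^2>0$ the smallest eigenvalue of the covariance of a random initial query. For least-squares affine surrogates, $L\le\sigma/(24D)$ ensures correct convergence with probability tending to one in the number of initial queries. In the worst case over polytopes, this is optimal up to a constant: a constant multiple of this coupling can produce a false certificate with probability tending to one, however many further random queries are made. For couplings near one, least squares also fails with any finite family of Lipschitz features that spans the affine functions. Finally, the Kalman-filter implementation, started from zero with fixed tuning, fails even for two agents with constant reactions on $[R,3R]^2$. As $R\to\infty$, it issues a false certificate with probability tending to one after $o(R)$ initial queries, whereas order $R\log R$ initial queries prevent this.

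## I. Introduction

Predicting the outcome of a competitive interaction is difficult when the agents keep their costs private. The scheme of Fabiani and Bemporad [1] needs only their reactions to proposed actions. After a random initialization, an external observer alternates between fitting a surrogate of each reaction mapping and querying the feasible profile at which the surrogates have the smallest fixed-point residual.

The main theorem of that work [1, Th. 4.5] is an a posteriori certificate. Convergence of the parameters, together with uniqueness of the limiting query, is stated to imply stationarity. One would like to improve this into a guarantee that holds before the scheme is run. We ask how far such an improvement can go. The first obstacle is that the certificate itself needs an additional hypothesis.

### A. Motivating example: an aggregative game with quadratic costs

Let $N\ge2$ agents choose $x_i\in[-1,1]$, and let $\bar x_{-i}$ be the average action of the opponents of agent $i$. With costs $\frac12x_i^2-(\frac12+\frac54\bar x_{-i})x_i$, the best responses are
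$$f_i(x_{-i})=\min\{1,\tfrac12+\tfrac54\bar x_{-i}\}.$$
The only equilibrium is $\mathbf 1$. Indeed, a smallest equilibrium action $m<1$ would satisfy $m\ge\frac12+\frac54m$, that is, $m\le-2$.

Take $K\ge N$ uniform initial queries. By Hoeffding's inequality, no response saturates with probability at least $1-KNe^{-0.08(N-1)}$. On this event, almost surely, every nonnegative loss that vanishes exactly at correct predictions has the unique fit $\frac12+\frac54\bar x_{-i}$. Writing $\bar x$ for the average action, the Cauchy–Schwarz inequality gives
$$\sum_i\left(x_i-\tfrac12-\tfrac54\bar x_{-i}\right)^2\ge N\left(\tfrac12+\tfrac14\bar x\right)^2\ge\frac N{16},$$
and the value $N/16$ is attained only at $x=-\mathbf 1$.

The observer therefore queries $-\mathbf 1$. Each agent answers $-3/4$, exactly as predicted, so the fit never changes again. All hypotheses of [1, Th. 4.5] hold, yet the certified profile is the feasible point farthest from the equilibrium.

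This game is strongly coupled, and its nonlinearity is rarely sampled. One might hope that weak coupling, more random queries, or richer surrogates remove the problem. We examine each of these remedies.

### B. Related work

The closest works are [1] and its extension to noisy responses [2]. The proof of [2, Th. 1] invokes [1, Th. 4.5]; we do not analyze the proximal update used in [2]. We know of no published counterexample to the certificate, and of no published a priori coupling condition for the unmodified scheme. The guarantees in [3] concern a different iteration, in which one player's cost is known.

Convergence of an adaptive controller to a wrong, self-confirming model is classical [4]–[6]. In those works the model class is correct and the difficulty is a lack of excitation. Our least-squares examples survive unlimited excitation, and are closer in spirit to equilibria under misspecification [7].

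Several of our tools have known antecedents. Residual minimization is known to need conditions such as the P-property to yield solutions [8, Ch. 9]. Regression slopes need not approximate derivatives [9], and sample geometry controls them in derivative-free optimization [10]. Our Lyapunov estimate for the Kalman filter is of the type used in [11]. For Anderson acceleration, a related fixed-point method, cycles and a sharp contraction threshold appear in [12], [13]. The failure studied here differs from cycling because the parameters converge.

### C. Summary of contributions and paper organization

After formalizing the scheme (§II), we establish the following.

i) We identify what the certificate does imply, and give a criterion for a failure that persists under random exploration (§III).

ii) For affine least squares with a long random initialization, we prove correct convergence when $L\le\sigma/(24D)$. We then construct polytopes and smooth reactions for which a constant multiple of this coupling produces false certificates (§IV-A).

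iii) For two scalar agents with $L$ allowed to exceed one slightly, we show that neither finitely many additional Lipschitz features nor another continuous merit function repairs the least-squares scheme (§IV-B).

iv) For the Kalman filter started from zero, on a game without any coupling, we determine the required initialization length up to a logarithmic factor (§IV-C).

Limitations are discussed in §V. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $t_+=\max\{t,0\}$. The operator $\mathrm{col}$ stacks vectors.

## II. Learning problem

Agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R^{n_i}$ and reacts to the other actions through $f_i(x_{-i})$. Put $F(x)=\mathrm{col}((f_i(x_{-i}))_i)$. A feasible profile is *stationary* if $F(x)=x$.

**Standing Assumption 2.1.** The feasible set $\Omega\subset\mathbb R^n$ is a polytope of diameter $D>0$. Each $f_i$ is continuous, and $(f_i(x_{-i}),x_{-i})\in\Omega$ for all $x\in\Omega$. □

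When $F$ is Lipschitz on $\Omega$, we call its Lipschitz constant $L$ the *coupling*.

The surrogates are $\hat f_i(x_{-i},\theta_i)=\theta_i^\top\phi_i(x_{-i})$, and $\hat F(x,\theta)$ is their stack. Unless stated otherwise, $\phi_i(x_{-i})=\mathrm{col}(x_{-i},1)$, so that $\hat F(x,\theta)=A(\theta)x+b(\theta)$. Define
$$\mathcal M(\theta)=\operatorname*{argmin}_{x\in\Omega}\ \|x-\hat F(x,\theta)\|^2.\tag{1}$$

As in [1, §IV-B], a *random query* is the projection onto $\Omega$ of an independent uniform point of a box $B$. We denote by $\sigma^2$ the smallest eigenvalue of its covariance matrix.

**Algorithm 1** (the scheme of [1] with squared loss). Make $K$ random queries $x^1,\dots,x^K$. Then, for $k\ge K$:

- Choose $\theta^k$ minimizing $\sum_{t\le k}\|F(x^t)-\hat F(x^t,\theta)\|^2$.
- Make the *greedy query* $x^{k+1}$, the minimum-norm point of $\mathcal M(\theta^k)$, and observe $F(x^{k+1})$.

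Further exploration is suggested in the conclusion of [1]. An *exploration schedule* replaces any of the greedy queries, possibly chosen adaptively, by new random queries. Making no replacement is one such schedule. Schedules are allowed only where we say so.

**Definition 2.2** (Certificate). A run *certifies* $\tilde x$ if $\theta^k\to\tilde\theta$ and $\mathcal M(\tilde\theta)=\{\tilde x\}$. The certificate is *false* if $F(\tilde x)\ne\tilde x$. □

In these terms, [1, Th. 4.5] asserts that no certificate is false.

We say that an event has *overwhelming probability* if its probability is at least $1-Ce^{-cK}$. Here $C,c>0$ may depend on the instance, but not on $K$.

## III. Preliminary results

The first result describes what remains of the certificate. Part (i) is the correct part of the argument in [1, Lemma 4.2, Prop. 4.4].

**Proposition 3.1.** Suppose that a run of Algorithm 1 certifies $\tilde x$. Then:

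(i) $x^k\to\tilde x$ and $\hat F(\tilde x,\tilde\theta)=F(\tilde x)$.

(ii) If $\tilde x$ is interior to $\Omega$, or if $\|A(\tilde\theta)\|<1$, then $\tilde x$ is stationary. □

A false certificate thus requires both a boundary point and large fitted slopes. The next lemma shows when such a configuration is permanent. It applies to arbitrary continuous features and to any query rule that selects a point from a nonempty set $\mathcal M(\theta)\subseteq\Omega$.

**Lemma 3.2** (Trapping). Let $\xi$ be a random query and assume $\mathbb E[\phi_i(\xi_{-i})\phi_i(\xi_{-i})^\top]\succ0$ for all $i$. Let $\theta^\circ$ minimize $\mathbb E\|F(\xi)-\hat F(\xi,\theta)\|^2$. Suppose that a closed ball $\mathcal V$ of positive radius centered at $\theta^\circ$ and a set $U\subseteq\Omega$ satisfy:

(a) $\mathcal M(\theta)\subseteq U$ for every $\theta\in\mathcal V$;

(b) $F(x)=\hat F(x,\theta^\circ)$ for every $x\in U$.

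Then, with overwhelming probability and simultaneously for all exploration schedules, every greedy query lies in $U$ and $\theta^k$ converges to a point of $\mathcal V$. □

Random queries confirm $\theta^\circ$ on average, and greedy queries confirm it exactly. No mixture of the two can correct it.

## IV. Main results

### A. The coupling threshold for least squares

We begin with a guarantee that does not assume convergence of the parameters.

**Theorem 4.1.** Let $\sigma>0$ and $L\le\sigma/(24D)$. Then there is a unique stationary profile $x^\star$. With overwhelming probability, Algorithm 1 certifies $x^\star$ and
$$\|x^{k+1}-x^\star\|\le\frac D3\left(\frac Kk\right)^{3/4}\qquad\text{for all }k\ge K.\qquad\square$$

The factor $\sigma/D$ cannot be removed, or replaced by any function of $\sigma/D$ that has larger order near zero.

**Theorem 4.2.** There are absolute constants $h_0,C_0>0$ with the following property. For $0<h\le h_0$, give each of two agents the action set
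$$X_h=\{(s,y)\in\mathbb R^2:0\le y\le h(1-|s|)\}.$$
Let $\Omega=X_h\times X_h$, and let $B$ be its bounding box. Then $h/13\le\sigma/D\le h/11$, and there are $C^\infty$ reactions such that:

(i) $L\le C_0\,\sigma/D$, and the unique stationary profile $x^\star$ is interior to $\Omega$.

(ii) With overwhelming probability, under every exploration schedule, the run certifies a point at distance at least $h/10$ from $x^\star$. Moreover, $I-A(\tilde\theta)$ is invertible. □

The coupling in Theorem 4.2 tends to zero with $h$. The reactions are the best responses for the costs $\frac12\|x_i-f_i(x_{-i})\|^2$, which for small $h$ define a strongly monotone game with condition number close to one. The last assertion in (ii) means that the run also passes the positive-definite Hessian test proposed in [1, §V-A].

The certified error is at least an absolute constant times $LD$. For comparison, the answer to any single query satisfies $\|F(x)-x^\star\|\le LD$. Up to a constant, the infinite run is no more accurate than one round of reactions.

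The mechanism is a spurious correlation. The reactions depend only on the opponent's long coordinate $s$, through an even function. On the triangle, that function is correlated with the short coordinate $y$. The regression attributes the effect to $y$ and gives it a slope larger than one.

### B. Other surrogates and merit functions

Other metrics in (1) and more flexible surrogates are contemplated in [1, §IV-A, §V-C]. Call $\rho(x,\theta)$ a *merit function* if it is continuous, nonnegative, and vanishes exactly when $x=\hat F(x,\theta)$.

**Theorem 4.3.** Consider two scalar agents with $\Omega=B=[0,1]^2$. Give each agent any finite, linearly independent family of Lipschitz features whose span contains the affine functions. Fit these by least squares, and let the greedy queries minimize any given merit function over $\Omega$.

For every $\delta\in(0,\frac12)$ there are reactions with $L\le1+\delta$ such that:

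(i) Every stationary profile lies in $[1-\delta,1]^2$.

(ii) With overwhelming probability, under every exploration schedule, the parameters converge and all greedy queries lie in $[0,\delta]^2$.

(iii) For the merit function in (1), the run in (ii) certifies the nonstationary point $(0,0)$. □

For affine surrogates this gives an exact threshold in the smallest case.

**Corollary 4.4.** Consider Algorithm 1 with two scalar agents and initial queries whose empirical covariance is nonsingular. If $L<1$, no certificate is false, on any polygon. For every $L_0>1$, false certificates occur with overwhelming probability in some instance with $L\le L_0$. □

### C. The Kalman-filter implementation

The experiments in [1] replace the exact fit by a Kalman filter with parameters $\alpha,\beta$. For a scalar agent, start from $\theta^0=0$ and $P^0=\alpha I$. With $\phi^k=\mathrm{col}(x^k_{-i},1)$ and the agent index omitted from $\theta$ and $P$, every query is processed by
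$$
\begin{aligned}
\bar P^k&=\big((P^{k-1})^{-1}+\phi^k\phi^{k\top}\big)^{-1},\qquad P^k=\bar P^k+\beta I,\\
\theta^k&=\theta^{k-1}+\bar P^k\phi^ke_k,\qquad e_k=f_i(x^k_{-i})-\phi^{k\top}\theta^{k-1}.
\end{aligned}\tag{2}
$$
This implementation can fail with no coupling at all.

**Theorem 4.5.** Fix $\alpha,\beta>0$. Consider two scalar agents with $\Omega=B=[R,3R]^2$ and $f_1\equiv f_2\equiv2R$, so that $x^\star=(2R,2R)$. Run Algorithm 1 with the update (2) and $K=K(R)\ge1$ initial queries. As $R\to\infty$:

(i) If $K/R\to0$, then with probability tending to one the run certifies the nonstationary point $(R,R)$.

(ii) There is $C=C(\alpha,\beta)$ such that, if $K\ge CR\log R$, then with probability tending to one all greedy queries are within distance one of $x^\star$ and no false certificate is issued. □

These instances are one game expressed in different units, and exact least squares solves it from two random queries. The filter instead explains the constant reaction by a drifting slope, because its prior makes a large intercept expensive.

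## V. Technical discussion

### A. Discussion on the certificate

The proof of [1, Th. 4.5] infers from global optimality in (1) that the limiting residual is zero. This inference needs the limiting surrogate to have a fixed point in $\Omega$, and a fit to feasible reactions need not have one.

By Proposition 3.1(i), the missing hypothesis is exactly that the optimal value in (1) vanish at $\tilde\theta$. In practice, one should monitor $\|F(x^k)-x^k\|$. Our results do not contradict the experiments in [1] whose limits were checked directly.

The existence conclusion of [1, Cor. 4.6] remains true independently of the algorithm. Convexity and Standing Assumption 2.1 give
$$x+\frac{F(x)-x}{N}=\frac1N\sum_i(f_i(x_{-i}),x_{-i})\in\Omega,\tag{3}$$
so Brouwer's theorem always provides a stationary profile.

### B. Scope of the bounds

Theorems 4.1 and 4.2 match in the worst case over polytopes, not for each polytope, and we have not optimized their constants. The game in Theorem 4.3 depends on the features and the merit function. Its residual at the origin is small, although the origin is far from every stationary profile. Our exploration schedules reuse the initial sampling law, so they do not cover local perturbations of the greedy query or the deletion of old data.

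## VI. Conclusion and outlook

Convergence of the surrogate parameters does not certify stationarity. For affine least squares with a long random initialization, the largest coupling that is safe on all polytopes has order $\sigma/D$. For the Kalman filter started from zero, even uncoupled agents can require an initialization that grows linearly with the scale of the actions.

Two questions remain open. On the uniformly sampled cube, Theorem 4.1 allows a coupling of order $n^{-1/2}$, and we do not know whether a dimension-free bound holds there. We also do not know whether the logarithm in Theorem 4.5(ii) is needed to exclude false certificates.

## Appendix: Technical proofs

*Proof of Proposition 3.1:* By compactness and continuity, every cluster point of $x^k$ belongs to $\mathcal M(\tilde\theta)$. Hence $x^k\to\tilde x$. The normal equations for the intercepts give
$$\frac1k\sum_{t\le k}F(x^t)=\hat F\Big(\frac1k\sum_{t\le k}x^t,\ \theta^k\Big).\tag{4}$$
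Passing to the limit proves (i).

Put $r=F(\tilde x)-\tilde x$ and $A=A(\tilde\theta)$. By (i), the objective in (1) at $\tilde x+d$ is $\|r-(I-A)d\|^2$. The displacement $r/N$ is feasible by (3), so optimality gives $r^\top(I-A)r\le0$. If $\|A\|<1$, this forces $r=0$.

If $\tilde x$ is interior, uniqueness of the minimizer makes $I-A$ invertible. The optimality condition $(I-A)^\top r=0$ again gives $r=0$. ∎

*Proof of Lemma 3.2:* Draw an infinite sequence $\xi^1,\xi^2,\dots$ of random queries, to be used in order. With all functions evaluated at $\xi^t_{-i}$, put
$$G_i^m=\sum_{t\le m}\phi_i\phi_i^\top,\qquad Z_i^m=\sum_{t\le m}\phi_i\,(f_i-\theta_i^{\circ\top}\phi_i)^\top.$$
The summands are bounded and independent across $t$. Those of $Z_i^m$ have mean zero, by the normal equations for $\theta^\circ$.

Apply Hoeffding's inequality entrywise and take a union bound over $m\ge K$. With overwhelming probability, all $G_i^m$ with $m\ge K$ are positive definite and
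$$\epsilon_m:=\sum_i\frac{\|Z_i^m\|_F}{\lambda_{\min}(G_i^m)}$$
is at most the radius of $\mathcal V$ for all $m\ge K$. By the strong law, also $\epsilon_m\to0$ almost surely. Work on the intersection of these events, which does not depend on the schedule.

Suppose that the first $k$ queries comprise $m$ random ones, and that all the greedy ones lie in $U$. Let $W_i^k\succeq0$ be the sum of $\phi_i\phi_i^\top$ over the greedy queries. By (b), the normal equations read
$$\theta_i^k-\theta_i^\circ=(G_i^m+W_i^k)^{-1}Z_i^m.\tag{5}$$
Thus $\theta^k$ is within $\epsilon_m$ of $\theta^\circ$ and belongs to $\mathcal V$. By (a), the next query lies in $U$ if it is greedy. This closes an induction on $k$.

If infinitely many random queries are made, then $\theta^k\to\theta^\circ$. Otherwise $m$ is eventually constant. The inverses in (5) then decrease in the positive semidefinite order, so they converge. In both cases $\theta^k$ converges in the closed set $\mathcal V$. ∎

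*Proof of Theorem 4.1:* Since $\sigma\le D$, we have $L\le1/24$. The map in (3) is therefore a contraction of $\Omega$, which gives existence and uniqueness of $x^\star$.

Let $\bar x^k$ be the mean of the first $k$ queries, and define
$$S_k=\sum_{t\le k}(x^t-\bar x^k)(x^t-\bar x^k)^\top,\qquad d_t=\|x^t-x^\star\|,\qquad T_k=\sum_{t\le k}d_t.$$
By Hoeffding's inequality, $S_K\succeq K\sigma^2I/4$ with overwhelming probability. We work on this event. Note that $S_k\succeq S_K$ for $k\ge K$, because $v^\top S_kv=\min_m\sum_{t\le k}(v^\top x^t-m)^2$.

We prove by induction that
$$d_{j+1}\le\frac{T_j}{4j}\qquad(j\ge K).\tag{6}$$
Assume (6) for $K\le j<k$. Since $T_K\le KD$, for these $j$ we obtain
$$T_j\le KD\prod_{l=K}^{j-1}\Big(1+\frac1{4l}\Big)\le\frac43KD\Big(\frac jK\Big)^{1/4},\qquad d_{j+1}\le\frac D3\Big(\frac Kj\Big)^{3/4}.\tag{7}$$
Using $\sum_{j\ge K}(K/j)^{3/2}\le3K$, it follows that $\sum_{t\le k}d_t^2\le2KD^2$.

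Write $A=A(\theta^k)$. For each agent, the centered fitted responses are an orthogonal projection of the centered observed responses. The scatter matrix of that agent's regressors is a principal submatrix of $S_k$. Summing over the agents yields
$$\frac{K\sigma^2}{4}\|A\|_F^2\le\sum_{t\le k}\|F(x^t)-x^\star\|^2\le2KL^2D^2.$$
Hence $\|A\|\le2\sqrt2/24<1/8$. By (4),
$$\|\hat F(x^\star,\theta^k)-x^\star\|\le(L+\|A\|)\frac{T_k}{k}\le\frac{T_k}{6k}.$$

The point $(I-A)x^{k+1}$ is the projection of $b(\theta^k)$ onto the convex set $(I-A)\Omega$, which contains $(I-A)x^\star$. Projections are nonexpansive, so
$$\tfrac78d_{k+1}\le\|(I-A)(x^{k+1}-x^\star)\|\le\|b(\theta^k)-(I-A)x^\star\|\le\frac{T_k}{6k}.$$
This proves (6) for $j=k$. Therefore (7) holds for all $j\ge K$.

It remains to show that the parameters converge. By (7), $\sum_td_t^2<\infty$ and $T_k^2/k\to0$. Consequently,
$$S_k=\sum_{t\le k}(x^t-x^\star)(x^t-x^\star)^\top-k(\bar x^k-x^\star)(\bar x^k-x^\star)^\top$$
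converges, and its limit is positive definite. Since $\|F(x^t)-x^\star\|\le Ld_t$, the centered cross-moments converge in the same way. Thus $A(\theta^k)\to\tilde A$ with $\|\tilde A\|\le1/8$. Equation (4) gives $b(\theta^k)\to(I-\tilde A)x^\star$, so $\mathcal M(\tilde\theta)=\{x^\star\}$. ∎

*Proof of Theorem 4.2:* We first compute the sampling law, then construct the reactions, and finally apply Lemma 3.2.

*Sampling law.* The two blocks of a random query are independent. Each is the projection $(s,hz)$ onto $X_h$ of $(S,hW)$, where $S$ and $W$ are independent and uniform on $[-1,1]$ and $[0,1]$. With $E=(W+|S|-1)_+$, this projection is
$$s=S-\operatorname{sign}(S)\frac{h^2E}{1+h^2},\qquad z=W-\frac{E}{1+h^2}.$$
As $h\to0$, the pair $(s,z)$ converges uniformly to $(S,Z)$, where $Z=\min\{W,1-|S|\}$. Direct integration gives
$$\mathbb EZ=\tfrac13,\qquad\operatorname{Var}Z=\tfrac1{18},\qquad\mathbb E[Z\mid S]=\tfrac12(1-S^2).\tag{8}$$
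The law of $(s,z)$ is invariant under $s\mapsto-s$, so its covariance is diagonal. For small $h$ we have $D=2\sqrt2$ and $\sigma^2=h^2(1/18+o(1))$. Hence $\sigma/D=h(1/12+o(1))$.

By the same symmetry, the population affine fit of a continuous even function $g(s)$ has the form $b_h(g)+a_h(g)z$. Both coefficients are linear in $g$. By (8), they converge as $h\to0$ to
$$a_0(g)=3\int_0^1(1-3s^2)g(s)\,ds,\qquad b_0(g)=3\int_0^1s^2g(s)\,ds.$$
These functionals are continuous on $L^1$. On the indicator of $[-\frac12,\frac12]$ they equal $9/8$ and $1/8$, respectively.

*Reactions.* For a small $\varepsilon>0$, choose even $C^\infty$ functions $\psi_0,\chi$ with values in $[0,1]$ as follows:

- $\psi_0$ vanishes on $[-2\varepsilon,2\varepsilon]$ and is within $10\varepsilon$ in $L^1$ of the indicator of $[-\frac12,\frac12]$.
- $\chi$ equals one on $[-\varepsilon,\varepsilon]$ and vanishes outside $[-2\varepsilon,2\varepsilon]$.

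Define
$$b=\frac{b_h(\psi_0)}{1-b_h(\chi)},\qquad\psi=\psi_0+b\chi,\qquad a=a_h(\psi).$$
By linearity, $b_h(\psi)=b$. Fix $\varepsilon$ sufficiently small, and then $h_0$ sufficiently small. For all $h\le h_0$ we then have $b\in[0.1,0.15]$ and $a\in[1.1,1.15]$. The function $\psi$ takes values in $[0,1]$ and equals $b$ on $[-\varepsilon,\varepsilon]$. Its Lipschitz constant is bounded independently of $h$.

Let each agent react to the opponent's action $(s,y)$ by
$$f_i(s,y)=(0,h\psi(s))\in X_h.$$
Then $L=O(h)$. Stationarity forces $s_1=s_2=0$, so the unique stationary profile is the interior point $x^\star=(0,hb,0,hb)$. This proves (i).

*The trap.* The population surrogate of either agent is $(s,y)\mapsto(0,hb+ay)$. The objective in (1) at $\theta^\circ$ is therefore
$$s_1^2+s_2^2+(hb+ay_2-y_1)^2+(hb+ay_1-y_2)^2.$$
It is strictly convex because $a>1$. At the origin, its derivatives in $s_1,s_2$ vanish, and those in $y_1,y_2$ equal $2hb(a-1)>0$. Since $y_1,y_2\ge0$ on $\Omega$, the origin is its unique minimizer.

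Take a sufficiently small closed ball $\mathcal V$ around $\theta^\circ$. For $\theta\in\mathcal V$, the matrix $I-A(\theta)$ remains invertible, the unique minimizer remains close to the origin, and both derivatives in $y_i$ are positive there. A positive $y_i$ can always be decreased within $X_h$. The minimizer must therefore lie in
$$U=\{y_1=y_2=0,\ |s_1|\le\varepsilon,\ |s_2|\le\varepsilon\}.$$
On $U$, both $F$ and $\hat F(\cdot,\theta^\circ)$ equal $x^\star$. Lemma 3.2 now shows that the run certifies a point of $U$. Every such point is at distance at least $\sqrt2\,hb>h/10$ from $x^\star$. ∎

*Proof of Theorem 4.3:* Let $V_i$ be the span of the features of agent $i$, and let $J=[1-\delta/2,1]$. For $0\le\varepsilon\le\eta\le\delta/4$, put
$$p(t)=\varepsilon+(1+\eta)t,\qquad\omega(t)=(t-1+\delta/2)_+\,(1-p(t))_+.$$
Both $\omega$ and $(p-1)_+$ vanish on $[0,1]\setminus J$. As $\eta\to0$, uniformly in $\varepsilon$, the function $(p-1)_+$ tends to zero and $\omega$ tends to a weight that is positive in the interior of $J$.

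For small $\eta$, the form $\int_J\omega qv$ is therefore uniformly positive definite on the finite-dimensional space $V_i|_J$. Hence there is $q_i\in V_i|_J$ with
$$\int_J\omega q_iv=\int_J(p-1)_+v\qquad\text{for all }v\in V_i,\tag{9}$$
and $q_i\to0$ in every norm on that space. Define
$$f_i=\min\{p,1\}+\omega q_i,$$
where the last term is zero outside $J$. Fix $\eta>0$ so small that, for all $\varepsilon\in[0,\eta]$, we have $|q_i|\le1$ and $f_i$ is $(1+\delta)$-Lipschitz.

Outside $J$ we have $f_i=p$. On $J$, the bounds $|\omega q_i|\le(1-p)_+$ and $|\omega q_i|\le\delta/2$ give $1-\delta\le f_i\le1$. The reactions are thus feasible. By (9), $f_i-p$ is orthogonal to $V_i$, so the population fit of $f_i$ is exactly $p$.

For $\varepsilon=0$, the origin is the only fixed point of the surrogate $(p(x_2),p(x_1))$. It is therefore the only minimizer of the merit function. By compactness and continuity, all minimizers lie in $U=[0,\delta]^2$ for parameters in an open neighborhood. Fix $\varepsilon\in(0,\eta]$ so small that $\theta^\circ$ belongs to this neighborhood. Since $F=\hat F(\cdot,\theta^\circ)$ on $U$, Lemma 3.2 proves (ii).

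For (i), let $x$ be stationary and suppose without loss of generality that $x_1\le x_2$. If $x_2\notin J$, then $x_1=p(x_2)>x_2$, a contradiction. Hence $x_2\in J$ and $x_1=f_1(x_2)\ge1-\delta$.

For (iii), let $\rho$ be the objective in (1). The function $\rho(\cdot,\theta^\circ)$ is convex, with gradient $2\varepsilon\eta\,(1,1)$ at the origin. Thus
$$\rho(x,\theta^\circ)-\rho(0,\theta^\circ)\ge2\varepsilon\eta\,(x_1+x_2)\qquad(x\in\Omega).$$
Because the features are Lipschitz, the Lipschitz constant of $\rho(\cdot,\theta)-\rho(\cdot,\theta^\circ)$ tends to zero as $\theta\to\theta^\circ$. Consequently $\mathcal M(\theta)=\{0\}$ on a sufficiently small ball $\mathcal V$. Applying Lemma 3.2 with this ball proves (iii). ∎

*Proof of Corollary 4.4:* With one scalar regressor taking the values $u_t$, the fitted slope is
$$\frac{\sum_{s<t}(u_s-u_t)\big(f_i(u_s)-f_i(u_t)\big)}{\sum_{s<t}(u_s-u_t)^2}.$$
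Its absolute value is at most $L$. Hence $\|A(\tilde\theta)\|\le L$, and Proposition 3.1 applies when $L<1$. The second assertion is Theorem 4.3(iii) with affine features and $\delta\le L_0-1$. ∎

*Proof of Theorem 4.5:* Implied constants depend only on $\alpha$ and $\beta$. Fix an agent, and write $u_t=x^t_{-i}\in[R,3R]$ and $\theta^k=(a^k,b^k)$.

We use two standard descriptions of (2), valid for any fixed sequence of regressors [14]. First, $\theta^k$ is the last term of the path $(\vartheta_1,\dots,\vartheta_k)$ minimizing
$$\frac{\|\vartheta_1\|^2}{\alpha}+\sum_{t=2}^k\frac{\|\vartheta_t-\vartheta_{t-1}\|^2}{\beta}+\sum_{t=1}^k(2R-\phi^{t\top}\vartheta_t)^2.\tag{10}$$
Second, $\bar P^k$ is the smallest error covariance of a linear estimator of $\vartheta_k$ from $y_1,\dots,y_k$ in the model
$$\vartheta_{t+1}=\vartheta_t+\nu_t,\qquad y_t=\phi^{t\top}\vartheta_t+\zeta_t.\tag{11}$$
Here $\vartheta_1,\nu_t,\zeta_t$ are independent and centered, with covariances $\alpha I$, $\beta I$ and $1$.

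*Part (i): the intercept stays small.* Put $m=K+9$. We claim that
$$b^k=O(K),\qquad a^k=2R/u_k+O(K/R)\tag{12}$$
holds uniformly in two situations: when $k\le m$, and when $k>m$ and $u_m=\dots=u_k=R$.

In either situation, the path $\vartheta_t=(2R/u_t,0)$ has cost at most $\Gamma=4/\alpha+2m/\beta$ in (10). The optimal path thus satisfies $|2R-\phi^{k\top}\vartheta_k|\le\sqrt\Gamma$. By the Cauchy–Schwarz inequality, it also satisfies
$$\|\vartheta_t\|^2\le(\alpha+\beta m)\Gamma=O(K^2)\qquad(t\le\min\{k,m\}).$$
This proves (12) for $k\le m$.

In the second situation, $w=(-1/R,1)$ is orthogonal to all regressors from time $m$ onward. Later increments in direction $w$ would only increase (10), so $w^\top\vartheta_k=w^\top\vartheta_m$. Therefore
$$b^k-a^k/R=O(K),\qquad Ra^k+b^k=2R+O(\sqrt K).$$
Solving these two relations gives (12).

*Part (i): the queries reach the corner.* Rescale the actions by $1/R$. By (12), after a query $x\in[1,3]^2$ the coefficients of the next query problem differ by $O(K/R)$ from those of
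$$\min_{v\in[1,3]^2}Q_x(v),\qquad Q_x(v)=(v_1-2v_2/x_2)^2+(v_2-2v_1/x_1)^2.$$
If $x_1x_2\ne4$, then $Q_x$ is positive definite. Its minimizer $\Psi(x)$ is unique and is stable under perturbations of the coefficients. By homogeneity, at least one coordinate of $\Psi(x)$ equals one. In particular, the product of its coordinates is at most three.

For $x=(t,1)$, we have $\partial_2Q_x(1,1)=2(3-2/t)>0$. The minimum is therefore on the edge $v_2=1$, and
$$\Psi(t,1)=\Big(\max\Big\{1,\frac{2t(t+1)}{t^2+4}\Big\},\,1\Big).$$
The fraction is at most $5t/6$, since $5t^2-12t+8>0$. The other edge is symmetric. As $3(5/6)^7<1$, we obtain $\Psi^8(x)=(1,1)$ whenever $x_1x_2\ne4$.

The gradient of $Q_{(1,1)}$ at $(1,1)$ is $(2,2)$. Hence all sufficiently small perturbations of that problem have exactly $(1,1)$ as their unique minimizer.

Given $\eta>0$, choose a compact subset of $[1,3]^2\setminus\{x_1x_2=4\}$ that contains $x^K/R$ with probability at least $1-\eta$. On this event, continuity over eight steps gives $x^{K+8}/R\to(1,1)$ uniformly as $R\to\infty$. For large $R$, it follows that $x^m=(R,R)$. Induction using (12) then gives $x^k=(R,R)$ for all $k\ge m$.

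From time $m$ onward the regressor is a fixed vector $\phi$, and
$$e_{k+1}=\frac{e_k}{1+\phi^\top P^{k-1}\phi},\qquad\phi^\top P^{k-1}\phi\ge\beta.$$
The innovations decay geometrically, while $\|\bar P^k\|\le\alpha+\beta k$. The increments in (2) are thus summable. The limit satisfies (12) with $u_k=R$, so its query problem has the unique solution $(R,R)$. Since $\eta$ was arbitrary, (i) follows.

*Part (ii): a covariance bound.* Let $T=\lceil R\rceil$ and $2T\le k\le K$. Divide the last $2T$ regressors up to time $k$ into consecutive pairs. Call a pair *good* if $|u_{t+1}-u_t|\ge R$, which has probability $1/4$. By Hoeffding's inequality, at least $T/8$ pairs are good, except with probability at most $e^{-T/32}$.

Condition on such regressors. In model (11), a good pair gives the estimate
$$\frac{u_{t+1}y_t-u_ty_{t+1}}{u_{t+1}-u_t}$$
of the intercept at time $t$. Its error is centered, has variance $O(R^2)$, and depends only on $\zeta_t,\zeta_{t+1},\nu_t$. These errors are independent across pairs. The drift of the intercept between times $t$ and $k$ has variance at most $2T\beta$.

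The average $\hat b$ over the good pairs therefore estimates the intercept at time $k$ with mean squared error $O(R^2/T+T)=O(R)$. The estimate $(y_k-\hat b)/u_k$ of the slope has mean squared error $O(1)$. Hence
$$\|\bar P^k\|\le\operatorname{tr}\bar P^k\le C_1R.\tag{13}$$

*Part (ii): the parameter error.* Let $\Delta_k=\theta^k-(0,2R)$ and $V_k=\Delta_k^\top(P^k)^{-1}\Delta_k$. The data are exact, so (2) gives $(\bar P^k)^{-1}\Delta_k=(P^{k-1})^{-1}\Delta_{k-1}$. Since $\bar P^k\preceq P^{k-1}$, we get $\Delta_k^\top(\bar P^k)^{-1}\Delta_k\le V_{k-1}$. Consequently,
$$\|\bar P^k\|\le\pi\quad\Longrightarrow\quad V_k\le\frac{\pi}{\pi+\beta}V_{k-1}.\tag{14}$$
In particular, $V_k$ is nonincreasing, and $V_0=4R^2/\alpha$.

Take $C_2$ large, and $C$ larger still. By a union bound, with probability tending to one, (13) holds for both agents throughout the last $\lceil C_2R\log R\rceil$ steps of the initialization. Then (14) gives $V_K\le R^{-6}$.

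For $k\ge K$, put $\pi_k=C_1R+\beta(k-K+1)$. Then $\|\bar P^{k+1}\|\le\|P^k\|\le\pi_k$, and (14) shows that $\pi_kV_k$ is nonincreasing. For large $R$,
$$\|\Delta_k\|^2\le\pi_kV_k\le\pi_KV_K\le R^{-4}\qquad(k\ge K).$$
Each of these surrogates is therefore a contraction that maps $\Omega$ into an $O(1/R)$-neighborhood of $x^\star$. The greedy query is its unique fixed point, so it lies within distance one of $x^\star$. Moreover, $e_k=2R-x_i^k$ for $k>K$.

Finally, suppose that the parameters converge. With $H_k=\phi^{k\top}P^{k-1}\phi^k\ge\beta$, equation (2) gives
$$\phi^{k\top}(\theta^k-\theta^{k-1})=\frac{H_k}{1+H_k}\,e_k.$$
Hence $e_k\to0$ for both agents, and $x^k\to x^\star$. Thus $x^\star$ is a fixed point of the limiting surrogate, and no other point can be certified. ∎
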